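# Clocks Are the Only Obstruction to Detecting a Shared Change Point in Markov Decision Processes with Fixed Behavior Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning pools data over time, which presumes that the transition and reward laws do not change. The doubly robust test of this assumption is justified under strict stationarity of the states, ergodicity, overlap and a product rate for two fitted models. We ask what is actually needed. We study $N\ge2$ independent subjects, each following a time-invariant behavior policy for $T$ steps. The alternative is an abrupt shared change that shifts the mean of a given score, with sub-Gaussian noise.

Say that the state process has a *clock* if, with positive probability, the current state eventually determines the current time. Without a clock, two subjects suffice for a consistent test as $T\to\infty$, on any standard Borel state space and with no fitted model. With a clock, no fixed number of subjects suffices for reward changes, even when the state dynamics are known.

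For dynamics that are uniformly aperiodic at a known rate $\kappa\le1/4$, we give a test with finite-sample level. When $\log N$ is at most a small multiple of $\kappa T$, it attains the minimax detection boundary, which is of order
$$N^{-1/2}\big(\log N/(\kappa T)\big)^{1/4}.$$
Uniform aperiodicity of some power of the state kernel is also necessary for guarantees that hold from every initial state.

## 1. Introduction

Most offline reinforcement learning (RL) methods treat all recorded transitions as draws from one Markov decision process (MDP). If the environment changed during data collection, the learned policy may suit a system that no longer exists. It is therefore natural to test stationarity before pooling.

**Motivations** A stationary MDP need not produce stationary data. Subjects in a mobile health trial start far from equilibrium, form habits and drop out, so their outcomes drift even when the laws governing them stay fixed. A test must separate this drift from a change in the laws.

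Wang, Shi and Wu (2023) do so by fitting the transition law and the state-action distribution. Their size theorem assumes identically distributed subjects, overlap, a strictly stationary state process, geometric ergodicity and estimation errors whose product is $o((NT)^{-1/2})$. These conditions are hard to defend when states are high-dimensional and subjects differ. It is unclear which of them belong to the problem and which to the method.

Some condition is needed: if the state contains the time index, every MDP is stationary. We show that, for shared abrupt changes, this is essentially the only obstruction. A stationary system can make each subject change abruptly. It cannot make independent subjects change *at the same moment* unless each of them keeps time.

**Related work** Li et al. (2022) test stationarity of the optimal Q-function and prove size and power results using sieve approximations. Wang et al. (2023) allow general machine learning estimators and prove a size result, but no power result. Banerjee et al. (2026) locate change points in Markov chains that regenerate. We use neither function approximation nor recurrence.

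Unrestricted conditional independence and conditional two-sample testing are impossible with continuous covariates (Shah & Peters, 2020; Neykov et al., 2021; Lee et al., 2024). Our lower bound borrows from this literature the device of hiding a variable in the fine structure of a continuous one. It also uses the mixture method of Ingster and Suslina (2003).

The closest procedure is the shift test of Harris (2020), which tests independence of two time series when one is strictly stationary. We use his observation that nearby shifts cannot all be local maxima, and replace strict stationarity by the weakest possible condition for our problem.

Our probabilistic tools come from the zero-two law (Ornstein & Sucheston, 1970; Derriennic, 1976; Foguel, 1976) and from the study of the time shift on the tail of a Markov chain (Kaimanovich, 1992). We are not aware of an earlier use of them for testing stationarity.

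**Our contributions** In the setting of Section 2, we characterize the state processes for which a consistent test exists (Theorem 3.3). Under one quantitative aperiodicity condition, we construct a test with finite-sample level and prove matching upper and lower bounds on the detectable change, including the logarithmic factor (Theorems 3.4–3.6). Every subject may have its own dynamics, initial law and unknown policy. Finally, we show that every state kernel either admits this rate from all initial states, or has initial states from which no test has nontrivial power (Theorem 3.7).

## 2. Preliminaries

### 2.1. Data and Problem Formulation

All spaces are standard Borel. We observe $O_{i,t}=(S_{i,t},A_{i,t},R_{i,t},S_{i,t+1})$ for $1\le i\le N$ and $0\le t<T$. Subjects are independent, and subject $i$ follows a time-invariant Markov policy that need not be known. Let $p_{i,t}(\cdot\mid s,a)$ be the law of the reward and next state. The null hypothesis is
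$$H_0:\quad p_{i,t}\text{ does not depend on }t,\text{ for each }i.$$
Under $H_0$, the states of subject $i$ form a homogeneous Markov chain with some initial law $\mu_i$ and kernel $Q_i$. We regard this chain as defined for all $t\ge0$.

A real-valued score $h$ gives $Y_{i,t}=h(O_{i,t})$. Fix $\epsilon\in(0,1/2)$ and $\sigma\ge1$, and let $\mathcal T$ be the set of integers in $[\epsilon T,(1-\epsilon)T]$. Power is measured against the following class.

**Condition 2.1** (Alternative $H_1(\delta,w)$). There are $\tau\in\mathcal T$, a jump $\Delta$ with $|\Delta|\ge\delta$, and constants $a_i$ such that
$$Y_{i,t}=a_i+\Delta\mathbf 1\{t\ge\tau\}+e_{i,t}+\xi_{i,t}.$$
The pairs $(e_i,\xi_i)$ are independent across subjects. For every time interval $I$ and every real $\lambda$,
$$\Big|\sum_{t\in I}e_{i,t}\Big|\le\frac{|\Delta|(|I|+w)}{100}\ \text{ a.s.},\qquad \mathbb E\exp\Big(\lambda\sum_{t\in I}\xi_{i,t}\Big)\le e^{\lambda^2\sigma^2|I|/2}.$$

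The term $e$ absorbs transients, small errors in the score, and individual change times within $w/100$ of $\tau$.

The condition does not require ergodicity. Suppose the law changes from $p_-$ to $p_+$, with total variation distance $d(s,a)\ge\delta$ at every $(s,a)$. Let $B(s,a)$ be the set on which $p_+$ exceeds $p_-$, and take
$$h=\frac{\delta}{d}\Big\{\mathbf 1_B-\frac{p_-(B)+p_+(B)}2\Big\}.$$
This score has conditional mean $-\delta/2$ before the change and $\delta/2$ after it. Hoeffding's lemma gives Condition 2.1 with $e=0$.

Our impossibility results use a small submodel. In the **reward model** for $(\mu,Q)$, every subject's state follows $(\mu,Q)$. Given the states, rewards are independent signs with means $r_t(S_{i,t})$. The null says that $r_t=r$ for some measurable $r$. For $\delta\in(0,1]$, the alternative $\mathbb P_{\tau,\delta}$ has
$$r_t\equiv g_t:=\delta\big(\mathbf 1\{t\ge\tau\}-\tfrac12\big).$$
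It belongs to $H_1(\delta,w)$ for every $w$, with the reward as score.

### 2.2. Why a Naive Comparison Fails

Comparing average scores before and after a candidate time is invalid, because the state distribution can drift under $H_0$. The drift is constrained, however. Drop the subject index. For any bounded measurable $\Phi$, the Markov property gives
$$\mathbb E\,\Phi(Y_t,Y_{t+1},\dots)=\mu Q^t\varphi,\qquad \varphi(s)=\mathbb E\{\Phi(Y_0,Y_1,\dots)\mid S_0=s\}.\tag{1}$$
We show that, without a clock, a sequence of the form (1) cannot have a sharp isolated peak at a late time. A shared change creates such a peak when $\Phi$ measures a local jump. No estimate of $\mu$, $Q$ or $\varphi$ is needed to detect it.

## 3. Method

### 3.1. A Pilot Estimate

Let $\mathcal I_1$ contain the first $\lceil N/2\rceil$ subjects and $\mathcal I_2$ the rest. Let $\bar Y_t$ be the average score over $\mathcal I_1$. Let $v_-$ and $v_+$ be its averages over the first and last $\lfloor\epsilon T\rfloor$ times. Breaking ties by a fixed rule, set
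$$\hat s=\operatorname{sgn}(v_+-v_-)\in\{\pm1\},\qquad \hat\tau=\arg\min_{t\in\mathcal T}\ \hat s\sum_{u<t}\Big(\bar Y_u-\frac{v_-+v_+}2\Big).$$

### 3.2. Test Statistics

For $i\in\mathcal I_2$, define the local contrast
$$D^{\ell}_{i,t}=\hat s\Big(\sum_{u=t}^{t+\ell-1}Y_{i,u}-\sum_{u=t-\ell}^{t-1}Y_{i,u}\Big).$$

**Coincidence statistic.** Take an integer $1\le w\le\epsilon T/6$. Let $M$ be the largest integer with $(2M+1)w\le\epsilon T/2$, and put $\ell=(M+1)w$. Define
$$G_t=\big\{D^\ell_{N,t}>D^\ell_{N,t+jw}\text{ for all }0<|j|\le M\big\}.$$
The event $G_{\hat\tau}$ says that subject $N$ independently confirms the pilot's location. The events $G_t,G_{t+w},\dots,G_{t+Mw}$ are pairwise disjoint.

**Filter statistic.** A change may be too small to see in any one subject. To pool evidence, take an integer $n\ge1$, put $\Omega=1/(2w)$, and define
$$b_k=4^{-n}\binom{2n}{n+k},\qquad V_k=\frac{\cos\Omega k-\cos2\Omega k}{\pi\Omega k^2},\qquad K_k=V_k\frac{b_k}{b_0},\qquad f_k=\mathbf 1\{k=0\}-K_k,$$
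where $V_0=3\Omega/(2\pi)$ and $b_k=0$ for $|k|>n$. Here $V$ is the de la Vallée Poussin kernel, so $f$ removes low frequencies. Set
$$Z_i=\sum_{|k|\le n}f_k\tanh\Big(\frac{D^w_{i,\hat\tau+k}}{\sqrt{Nw}}\Big),\qquad \mathcal E=\prod_{i\in\mathcal I_2}\Big(1+\frac{Z_i}8\Big).$$
Up to a constant factor, $\mathcal E$ will be an e-value (Vovk & Wang, 2021).

### 3.3. Calibration

Given the rate $\kappa$ of Condition 3.2 below and a small constant $c_0$, choose
$$n=\lfloor\epsilon\kappa T/16\rfloor,\qquad w=\big\lfloor c_0\sqrt{n/\log N}\big\rfloor.\tag{2}$$

**Algorithm 1** Testing procedure

1. Compute $(\hat s,\hat\tau)$ on $\mathcal I_1$.
2. With $(n,w)$ from (2), compute $G_{\hat\tau}$ and $\mathcal E$ on $\mathcal I_2$.
3. Reject $H_0$ if $G_{\hat\tau}$ occurs or $\mathcal E\ge3/\alpha$.

### 3.4. Theoretical Analysis

Write $\operatorname{ov}(\nu,\nu')=1-d_{TV}(\nu,\nu')$ for the mass common to two probability measures.

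**Definition 3.1** (Clock). The pair $(\mu,Q)$ *has a clock* if some measurable integer-valued function $\chi$ satisfies
$$\mathbb P\{\chi(S_t)=t\text{ for all sufficiently large }t\}>0.$$

**Condition 3.2** ($\kappa$-aperiodicity). There is an integer $m\ge0$ such that
$$\operatorname{ov}\big(Q^m(s,\cdot),Q^{m+1}(s,\cdot)\big)\ge(m+1)\kappa\quad\text{for every }s.$$

A clock forces $\mu Q^t(\chi=t)$ to stay bounded away from zero, although the sets $\{\chi=t\}$ are disjoint. Hence there is no clock if all marginals $\mu Q^t$ are bounded by one finite measure. There is also none if $d_{TV}(\mu Q^t,\mu Q^{t+p})\to0$ for some $p\ge1$. In particular, either strict stationarity or geometric ergodicity alone excludes a clock.

Condition 3.2 is a quantitative version. It says that the chain can lose a step, undetectably, at rate $\kappa$. The chain may still be transient or reducible and may remember its initial state forever.

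**Theorem 3.3** (Testability). *Fix $N\ge2$ and $w\ge1$.*

*(i) Under $H_0$, if $(\mu_N,Q_N)$ has no clock, then $\mathbb P(G_{\hat\tau})\to0$ as $T\to\infty$. The convergence is uniform over the score, the reward laws and the other subjects' laws.*

*(ii) Under $H_1(\delta,w)$ with $w\le\epsilon T/6$, we have $\mathbb P(G_{\hat\tau})\ge1-Ce^{-c\delta^2w/\sigma^2}$ for universal constants $c,C>0$.*

*(iii) Suppose $(\mu,Q)$ has a clock. There is $\gamma>0$ such that, for all large $T$, all $\tau\in\mathcal T$ and all $\delta\in(0,1]$, some null law $\mathbb P_0$ of the reward model has $\operatorname{ov}(\mathbb P_0,\mathbb P_{\tau,\delta})\ge\gamma^N$.*

*Consequently, in the reward model with $N\ge2$ and $\delta$ fixed, the worst-case type-I and type-II errors can both tend to zero if and only if $(\mu,Q)$ has no clock.*

**Theorem 3.4** (Size). *There are constants $c_0,C_0>0$, depending only on $(\alpha,\epsilon)$, with the following property. Let $N\ge2$ and $\kappa T\ge C_0\log N$. If $H_0$ holds and every $Q_i$ is $\kappa$-aperiodic, then Algorithm 1 rejects with probability at most $\alpha$.*

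The proofs of Theorems 3.3(i) and 3.4 condition on $\mathcal I_1$. Both therefore remain true when $h$ is trained on $\mathcal I_1$ by any method, however inaccurate. The power results treat $h$ as given. Define
$$\delta_*=N^{-1/2}\Big(\frac{\log N}{\kappa T}\Big)^{1/4}.$$

**Theorem 3.5** (Power). *Let $N\ge2$, $\kappa\le1$ and $\kappa T\ge C_0\log N$, and take $w$ from (2). There is $C_1=C_1(\alpha,\beta,\epsilon,\sigma)$ such that Algorithm 1 has power at least $1-\beta$ throughout $H_1(C_1\delta_*,w)$.*

**Theorem 3.6** (Lower bound). *Let $\alpha+\beta<1$. There are $c_1,C_2>0$, depending only on $(\alpha,\beta,\epsilon)$, such that the following holds for $N\ge2$, $\kappa\le1/4$, $\kappa T\ge C_2\log N$ and $\tau=\lfloor T/2\rfloor$.*

*(i) Suppose a test has level $\alpha$ for all stationary reward models on $[0,1]$ with $\kappa$-aperiodic kernels. If $\delta\le c_1\delta_*$, its power against $\mathbb P_{\tau,\delta}$ with i.i.d. uniform states is less than $1-\beta$.*

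*(ii) There is a $\kappa$-aperiodic pair $(\mu,Q)$ such that every level-$\alpha$ test in its reward model has power less than $1-\beta$ against $\mathbb P_{\tau,\delta}$ whenever $\delta\le c_1N^{-1/2}(\kappa T)^{-1/4}$.*

Thus $\delta_*$ is the minimax detection boundary. Up to the logarithm, the effective sample size is $N\sqrt{\kappa T}$ rather than $NT$. The reason is that a $\kappa$-aperiodic chain can keep time to within about $\sqrt{\kappa T}$ steps. Only observations that close to the change can distinguish it from drift.

In part (ii) the test knows every state marginal. So in the worst case, even a perfect state-distribution model improves on Algorithm 1 by at most a factor of order $(\log N)^{1/4}$.

The last theorem shows that Condition 3.2 is the right assumption for guarantees that are uniform over initial states.

**Theorem 3.7** (Dichotomy). *For every Markov kernel $Q$, exactly one of the following holds in the reward model.*

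*(a) Some power $Q^p$ is $\kappa$-aperiodic for some $\kappa>0$. In this case there is $C=C(p,\kappa,\alpha,\beta,\epsilon)$ such that, for $N\ge2$ and $T\ge C\log N$, one test has the following properties from every initial law. Its level is $\alpha$, and its power is at least $1-\beta$ against every $\mathbb P_{\tau,\delta}$ with $\tau\in\mathcal T$ and $\delta\ge CN^{-1/2}(\log N/T)^{1/4}$.*

*(b) For every $N$, $T$ and $\eta>0$, there is an initial state from which the data law under any sequence $(r_t)$ is within total variation distance $\eta$ of a null law.*

## 4. Examples

**Dynamics satisfying Condition 3.2.** A chain that stays in place with probability at least $\kappa$ qualifies, with $m=0$. A chain that is within total variation distance $1/4$ of its invariant law after $m$ steps, from every state, qualifies with $\kappa=1/(2m+2)$.

So does $S_{t+1}=S_t+F(S_t,A_t)+\mathcal N(0,I_d)$ for any bounded measurable $F$, with $\kappa$ depending only on $d$ and the bound on $F$. Indeed, $Q(s,\cdot)$ and $Q^2(s,\cdot)$ both dominate a fixed multiple of Lebesgue measure on the unit ball around $s$.

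**Aperiodicity on a subset.** Suppose the inequality in Condition 3.2 holds only for $s$ in a set $B$, as for a stable Gaussian autoregression on a large ball. Let $\tilde Q$ be the chain sent to an absorbing state on leaving $B$. Put $\theta=(m+1)\kappa$, and let $k$ be the probability of absorption within $m+1$ steps from $s$.

Then $\operatorname{ov}(\tilde Q^m,\tilde Q^{m+1})\ge\theta-2k$ at $s$. Applying a kernel cannot decrease overlap, so
$$\operatorname{ov}(\tilde Q^{m+1},\tilde Q^{m+2})\ge\max(\theta-2k,\,k)\ge\theta/3.$$
Hence $\tilde Q$ is $\kappa/6$-aperiodic. Theorem 3.4, applied with $\kappa/6$, bounds the size by $\alpha$ plus the probability that some subject is outside $B$ at some time up to $T$.

**Hidden states and learning agents.** The size proofs use only (1), so the state may be partly unobserved. In particular it may include the memory $z$ of a learning algorithm run separately for each subject.

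Suppose each kernel $Q_z$ obtained by freezing the memory satisfies Condition 3.2 with the same $(m,\kappa)$. Suppose also that at each step the agent independently leaves $z$ unchanged with probability $\gamma$, and otherwise applies any time-invariant update. Considering $m+1$ consecutive skipped updates shows that $(S_t,z_t)$ is $\gamma^{m+1}\kappa$-aperiodic. Theorem 3.4 therefore covers such adaptive policies without knowledge of their propensities.

## 5. Discussion

For a shared abrupt change under fixed behavior policies, stationarity can be tested without nuisance models or ergodicity. The absence of a clock decides whether a consistent test exists. The rate at which the chain loses time decides the worst-case detection boundary.

Synchrony is essential over the $\kappa$-aperiodic null class. Appendix D shows that one subject is not enough. It also shows that power can disappear when individual change times are spread over a range of order $\sqrt{\kappa T}$.

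There are several limitations. Finite-sample calibration needs a lower bound on $\kappa$, and power needs a score that sees the change. A policy update applied to all subjects at the same time falls outside our null, so the test should be run between such updates. We do not determine the boundary when $\log N\gg\kappa T$. Our constants are conservative and we report no experiments, so the results concern long horizons.

## A. Proof for Theorem 3.3

Throughout the appendices, $c$ and $C$ are positive constants that may change between lines. They are universal unless stated otherwise.

**Lemma A.1.** *Suppose $(\mu,Q)$ has no clock. For every $w\ge1$ and $\eta>0$ there are $M_0,t_0$ such that, for all $t\ge t_0$ and all measurable $0\le\varphi\le1$,*
$$\mu Q^t\varphi\le\eta\sum_{j=0}^{M_0-1}\mu Q^{t+jw}\varphi+2\eta.$$

*Proof.* Let $P$ be the law of the state path, $\vartheta$ the shift, and $\mathcal G_t=\sigma(S_t,S_{t+1},\dots)$. For a tail set $E\in\bigcap_t\mathcal G_t$ and $k\in\mathbb Z$, put $E_k=\{\omega:\vartheta^k\omega\in E\}$. A negative shift means prepending copies of a fixed state. Membership in $E$ ignores finitely many coordinates, so $\vartheta\omega\in E_k$ if and only if $\omega\in E_{k+1}$.

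**Step 1.** We claim that every tail set with $P(E)>0$ satisfies $\sum_{j\ge0}P(E_{jw})=\infty$. The argument builds a wandering set, as in the Hopf decomposition (Aaronson, 1997). Suppose the sum is finite, and let
$$\mathcal K(\omega)=\{k\in\mathbb Z:\ \omega\in E_k,\ \omega\notin E_{k+jw}\text{ for all }j\ge1\}.$$
This set has at most one element in each residue class modulo $w$. By the Borel–Cantelli lemma it is nonempty for almost every $\omega\in E$.

Put $\Psi=-\max\mathcal K$, with $\Psi=\infty$ when $\mathcal K$ is empty. Then $\Psi\circ\vartheta=\Psi+1$, and $P(\Psi=k_0)>0$ for some integer $k_0$. Write $P_s$ for the path law from $s$. Define $\chi(s)=k-k_0$ if $P_s(\Psi=k)>1/2$ for some integer $k$, and $\chi(s)=-1$ otherwise. By the Markov property and Lévy's zero-one law,
$$P_{S_t}(\Psi=k_0+t)=P(\Psi=k_0\mid S_0,\dots,S_t)\to1\quad\text{a.s. on }\{\Psi=k_0\}.$$
So $\chi$ is a clock, a contradiction.

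**Step 2.** Let $P_j=P\circ\vartheta^{-jw}$. On the tail $\sigma$-field, let $\psi_j$ be the density of the part of $P_j$ that is absolutely continuous with respect to $P$. One $P$-null tail set carries all the singular parts.

Suppose $\sum_j\psi_j$ were bounded on a tail set of positive probability. Removing that null set would give a set contradicting Step 1. Hence $\sum_j\psi_j=\infty$ almost surely, and we can choose $M_0$ with
$$\int\Big(1-\eta\sum_{j<M_0}\psi_j\Big)_+dP\le\eta.$$

The signed measure $\nu=P-\eta\sum_{j<M_0}P_j$ then gives mass at most $\eta$ to every tail set. For a probability $\lambda$ dominating $\nu$,
$$\sup_{E\in\mathcal G_t}\nu(E)=\int\big(\mathbb E_\lambda[d\nu/d\lambda\mid\mathcal G_t]\big)_+d\lambda.$$
By reverse martingale convergence, this tends to the supremum over tail sets. It is therefore at most $2\eta$ for large $t$, which gives $\int\varphi(S_t)\,d\nu\le2\eta$. □

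**Lemma A.2.** *Under $H_1(\delta,w)$ with $w\le\epsilon T/6$, the event $\{\hat s=\operatorname{sgn}\Delta,\ |\hat\tau-\tau|\le w/4\}$ has probability at least $1-Ce^{-cN\Delta^2w/\sigma^2}$.*

*Proof.* Assume $\Delta>0$; the other case is symmetric. Bars denote averages over $\mathcal I_1$. The sum of $\bar\xi_t$ over an interval $I$ is sub-Gaussian with variance proxy $2\sigma^2|I|/N$.

The term $\bar e$ changes each of $v_\pm$ by at most $\Delta/50$. Outside an event of the stated probability, so does $\bar\xi$. Then $\hat s=1$, and $(v_-+v_+)/2$ is within $\Delta/25$ of $\bar a+\Delta/2$.

Let $|t-\tau|=k>w/4$, and let $W_k$ be the sum of $\bar\xi$ between $t$ and $\tau$. The pilot objective at $t$ exceeds its value at $\tau$ by at least
$$\Delta k\Big(\frac12-\frac1{25}\Big)-\frac{\Delta(k+w)}{100}-|W_k|\ \ge\ 0.4\,\Delta k-|W_k|.$$

We use the following case of Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6). If $W_0=0$ and each $W_k-W_l$ is sub-Gaussian with variance proxy $v|k-l|$, then $\mathbb P(\max_{k\le J}|W_k|\ge x)\le Ce^{-cx^2/(vJ)}$. Apply it on each side of $\tau$ to the ranges $2^jw/4<k\le2^{j+1}w/4$, and sum over $j\ge0$. □

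*Proof of (i).* Condition on $\mathcal I_1$. The event $G_{\hat\tau}$ depends on scores from time $t=\hat\tau-(2M+1)w\ge\epsilon T/2$ onward. By (1), a single function $0\le\varphi\le1$ satisfies $\mathbb P(G_{\hat\tau+jw})=\mu_NQ_N^{t+jw}\varphi$ for all $j\ge0$.

For large $T$ we have $t\ge t_0$ and $M\ge M_0$. Disjointness and Lemma A.1 give $\mathbb P(G_{\hat\tau})\le3\eta$. The required size of $T$ depends only on $(\mu_N,Q_N,w,\epsilon,\eta)$.

*Proof of (ii).* Condition on a pilot in the event of Lemma A.2, and assume $\Delta>0$. The step contributes $\Delta(\ell-|t-\tau|)_+$ to $D^\ell_{N,t}$. With $k=|j|w$, it therefore contributes at least $\Delta(k-w/2)\ge\Delta k/2$ to $D^\ell_{N,\hat\tau}-D^\ell_{N,\hat\tau+jw}$.

Up to sign, this difference combines three interval sums of length $k$ with coefficients $1,-2,1$. So $e$ contributes at most $0.08\,\Delta k$ in absolute value. The difference is positive unless one of the three sums of $\xi$ has modulus at least $\Delta k/10$. Hence
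$$\mathbb P(G_{\hat\tau}^c\mid\mathcal I_1)\le\min\Big\{1,\ \sum_{j\ne0}6e^{-\Delta^2|j|w/(200\sigma^2)}\Big\}\le Ce^{-c\Delta^2w/\sigma^2}.\tag{3}$$
Adding the pilot's failure probability proves (ii).

*Proof of (iii).* Choose $t_0\le t_1$ such that the event
$$\{\chi(S_t)=t\text{ for all }t\ge t_0,\ \ \chi(S_t)<t_1\text{ for all }t<t_0\}$$
has probability $\gamma>0$. For $\tau\ge t_1$, put $r(s)=\delta(\mathbf 1\{\chi(s)\ge\tau\}-1/2)$. On this event $r(S_t)=g_t$ for every $t$. The two data laws thus share mass at least $\gamma^N$.

*The equivalence.* With a clock, (iii) bounds the sum of the two errors below by $\gamma^N$. Without one, let $w=w_T\to\infty$ slowly enough that the convergence in (i) persists, and apply (ii). □

## B. Proof for Theorem 3.4

For a finitely supported sequence $a$ on $\mathbb Z$, put
$$\rho(a)=\|a*b\|_1+e^{-n/2}\|a\|_1.$$
The decomposition in the next proof follows Foguel's approach to the zero-two law.

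**Lemma B.1.** *Let $Q$ be $\kappa$-aperiodic and $n=\lfloor\epsilon\kappa T/16\rfloor\ge1$. Suppose $t+k\ge\epsilon T/2$ whenever $a_k\ne0$. Then $|\sum_ka_k\,\mu Q^{t+k}\varphi|\le\rho(a)$ for every $\mu$ and every $|\varphi|\le1$.*

*Proof.* Put $\theta=(m+1)\kappa\le1$. Rescaling $Q^m\wedge Q^{m+1}$ gives a nonnegative kernel $R$ of constant mass $\theta$ that lies below both $Q^m$ and $Q^{m+1}$.

Let $B=(I+Q)/2$. Both $R$ and $RQ$ lie below $Q^{m+1}$. Hence $Q^{m+1}=RB+U$, where $U$ is nonnegative with mass $1-\theta$. Since $B$ commutes with $Q$, induction gives
$$Q^{l(m+1)}=\sum_{j=0}^l\Gamma_{l,j}B^j,\qquad \Gamma_{0,0}=I,\quad \Gamma_{l+1,j}=\Gamma_{l,j}U+\Gamma_{l,j-1}R.$$
Each $\Gamma_{l,j}$ is nonnegative with mass $\mathbb P(J=j)$, where $J\sim\operatorname{Bin}(l,\theta)$.

Take $l=\lfloor\epsilon T/(2m+2)\rfloor$. Then $l\theta\ge8n-1\ge4n$, so Chernoff's bound gives $\mathbb P(J<2n)\le e^{-n/2}$.

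Write $\sum_ka_kQ^{t+k}=Q^{l(m+1)}A(Q)$, where the coefficients of the polynomial $A$ are a translate of $a$. The supremum norm of $B^jA(Q)\varphi$ is at most the $\ell_1$ norm of the coefficients of $((1+z)/2)^jA(z)$. That norm is always at most $\|a\|_1$, and it is at most $\|a*b\|_1$ when $j\ge2n$. Summing over $j$ proves the lemma. □

**Lemma B.2.** *For all $n,w\ge1$, we have $\|f\|_1\le4$, $\|K\|_\infty\le1/(4w)$ and $\rho(f)\le Ce^{-n/(128w^2)}$.*

*Proof.* We have $V=2F_{2\Omega}-F_\Omega$, where $F_x(k)=(1-\cos xk)/(\pi xk^2)$. Each $F_x$ is a probability mass function with Fourier transform $(1-|\omega|/x)_+$ on $[-\pi,\pi]$. Thus $\|V\|_1\le3$, $0\le\hat V\le1$, $\hat V=1$ on $[-\Omega,\Omega]$, and $|V_k|\le V_0\le1/(4w)$. The first two claims follow because $b_k\le b_0$.

Put $x=n\Omega^2$. Recall that $\hat b(\omega)=\cos^{2n}(\omega/2)\le e^{-n\omega^2/4}$ on $[-\pi,\pi]$, and that $1/(2\sqrt n)\le b_0\le1/\sqrt n$. Hence
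$$\int_{\Omega/2<|\omega|\le\pi}\hat b\le Cn^{-1/2}e^{-x/16}.$$
The transform $\hat K$ is the periodic convolution of $\hat V$ with the probability density $\hat b/(2\pi b_0)$. So $0\le1-\hat K\le1$ everywhere, and $1-\hat K\le Ce^{-x/16}$ on $[-\Omega/2,\Omega/2]$. Fourier inversion gives
$$\|f*b\|_\infty\le Cn^{-1/2}e^{-x/16}.$$

Unimodality gives $|k|b_k\le1/2$, so $\sum_k|k||K_k|\le3\sqrt n$. Also $\sum_k|k|b_k\le\sqrt n$. Therefore $\sum_k|k||(f*b)_k|\le7\sqrt n$. Splitting the sum at $|k|=\sqrt n\,e^{x/32}$ yields $\|f*b\|_1\le Ce^{-x/32}$. Finally, $x/32=n/(128w^2)\le n/2$. □

*Proof of the theorem.* Let $M'=\lceil4/\alpha\rceil$. By Lemma B.2 and (2), $\rho(f)\le CN^{-1/(128c_0^2)}$. Also $w\le2c_0\sqrt n$. Choose $c_0$ so small that, for all $N\ge2$,
$$\rho(f)\le1/N,\qquad (2M'+1)w\le\alpha\sqrt n/8.$$
Then choose $C_0$ so large that $w\ge1$ and $2e^{-n/2}\le\alpha/8$. Since $w\le n\le\epsilon T/16$, we have $M\ge M'$, and every score used from $\mathcal I_2$ has time index in $[\epsilon T/2,T)$. Condition on $\mathcal I_1$.

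**Step 1.** Let $a_k=\mathbf 1\{k=0\}-M'^{-1}\sum_{j=0}^{M'-1}\mathbf 1\{k=jw\}$. Shifting $b$ by one changes it by $2b_0\le2/\sqrt n$ in $\ell_1$. Hence
$$\rho(a)\le2M'w/\sqrt n+2e^{-n/2}\le\alpha/4.$$
By (1), Lemma B.1 and disjointness,
$$\mathbb P(G_{\hat\tau})\le\frac1{M'}\sum_{j=0}^{M'-1}\mathbb P(G_{\hat\tau+jw})+\frac\alpha4\le\frac\alpha2.$$

**Step 2.** By (1) and Lemma B.1, $|\mathbb EZ_i|\le\rho(f)\le1/N$. Since $|Z_i|\le4$, the factors of $\mathcal E$ are positive. They are independent, so $\mathbb E\mathcal E\le e^{1/8}<3/2$. Markov's inequality gives $\mathbb P(\mathcal E\ge3/\alpha)\le\alpha/2$. □

## C. Proof for Theorem 3.5

Assume $\Delta>0$ and put $\Lambda=\Delta\sqrt{Nw}$. By (2), $\Lambda\ge c(\alpha,\epsilon)\,C_1$. For large $C_1$, the pilot event of Lemma A.2 has probability at least $1-\beta/2$. Condition on a pilot in that event.

By (3), there is $x_0=x_0(\beta,\sigma)$ such that $G_{\hat\tau}$ has conditional probability at least $1-\beta/2$ whenever $\Delta^2w\ge x_0$. It remains to treat $\Delta^2w<x_0$.

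Write
$$D^w_{i,t}=\Delta(w-|t-\tau|)_++e'+\xi',$$
where $|e'|\le\Delta w/25$, $\mathbb E\xi'=0$ and $\mathbb E\xi'^2\le4\sigma^2w$. Each $y=D^w_{i,t}/\sqrt{Nw}$ then satisfies $\mathbb Ey^2\le v/N$, with $v=3x_0+8\sigma^2$.

We have $\sum_t(w-|t-\tau|)_+=w^2$ and $|\hat\tau-\tau|\le w/4$. Lemma B.2 therefore gives
$$\sum_kf_k\,\mathbb ED^w_{i,\hat\tau+k}\ge\Delta w\Big(\frac34-\frac14-\frac4{25}\Big)\ge\frac{\Delta w}3.$$
Using $|\tanh y-y|\le y^2$ and $|\tanh y|\le|y|$, we obtain
$$\mathbb EZ_i\ge\frac{\Lambda}{3N}-\frac{4v}N,\qquad \mathbb EZ_i^2\le\frac{16v}N.$$

Since $N/3\le|\mathcal I_2|\le N$, the sum $\sum_iZ_i$ has mean at least $\Lambda/9-4v$ and variance at most $16v$. Also $\mathbb E\sum_iZ_i^2\le16v$. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ gives
$$\log\mathcal E\ge\frac18\sum_iZ_i-\frac1{64}\sum_iZ_i^2.$$
By the Chebyshev and Markov inequalities, the right side is at least $\Lambda/72-C(v,\beta)$ with probability at least $1-\beta/2$. This exceeds $\log(3/\alpha)$ when $C_1$ is large. □

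## D. Proof for Theorem 3.6

Put $L=\kappa T$, $\theta=2\kappa\le1/2$ and $q=1-\theta$. Take $C_2$ large enough that $L\ge\max(1,\log N)$ and $\tau\in\mathcal T$.

**Step 1: a noisy counter.** Let $X_0=0$. At each step the counter increases by one with probability $q$ and otherwise stays in place. Its kernel satisfies $Q^2\ge\theta Q$, so it is $\kappa$-aperiodic with $m=1$.

Let $H_j$ be the time spent at $j$. These are independent geometric variables with mean $1/q$. The counter reaches $j_0=\lceil q\tau\rceil$ at time $\zeta=\sum_{j<j_0}H_j$. We have $|\mathbb E\zeta-\tau|\le2$ and $\operatorname{Var}\zeta\le8L$.

Since $\mathbb P(H_j-1=k)\le\theta^k$, a second-order expansion gives $\log\mathbb Ee^{\lambda(H_j-\mathbb EH_j)}\le C\theta\lambda^2$ for $|\lambda|\le1/4$. Take $\lambda=\pm1/(4\sqrt L)$, and let $\|\cdot\|_{\psi_1}$ be the sub-exponential norm. We obtain
$$\mathbb E|\zeta-\tau|\le4\sqrt L,\qquad\|\zeta-\tau\|_{\psi_1}\le C\sqrt L,\qquad\|H_j\|_{\psi_1}\le C.\tag{4}$$

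Let $F_0(j)=\delta(\mathbf 1\{j\ge j_0\}-1/2)$. Then $\sum_t(F_0(X_t)-g_t)^2\le\delta^2|\zeta-\tau|$. Use the counter as the state and $F_0$ as a stationary reward mean. The Kullback–Leibler divergence of this null from $\mathbb P_{\tau,\delta}$ is at most
$$\frac{N\delta^2\,\mathbb E|\zeta-\tau|}{1-\delta^2/4}\le6N\delta^2\sqrt L.$$
Pinsker's inequality proves (ii).

**Step 2: undoing the blur at low frequencies.** For $t\in\mathbb Z$, put $d_t=\mathbf 1\{t\ge\tau\}-\mathbb P(\zeta\le t)$. Then $\mathbb EF_0(X_t)-g_t=-\delta d_t$. By (4), $\|d\|_2^2\le\|d\|_1\le4\sqrt L$. The total variation of $d$ is at most 2, so $\hat d(\omega)=\sum_td_te^{-\mathrm i\omega t}$ satisfies $|\hat d(\omega)|\le\pi/|\omega|$ on $[-\pi,\pi]$.

Set $\Omega_1=\sqrt{\log N/(32L)}$ and $z(\omega)=(e^{\mathrm i\omega}-\theta)/q$. Define the real sequence
$$u(j)=\frac1{2\pi}\int_{-\Omega_1}^{\Omega_1}\hat d(\omega)\,z(\omega)^j\,d\omega,\qquad0\le j\le T.$$
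Let $F=F_0+\delta u$, and put $y_t=F(X_t)-g_t$ for $0\le t<T$.

Because $X_t\sim\operatorname{Bin}(t,q)$, we have $\mathbb Ez(\omega)^{X_t}=e^{\mathrm i\omega t}$. So $\mathbb Eu(X_t)$ is exactly the low-frequency part of $d_t$. Parseval's identity gives
$$\|\mathbb Ey\|_2^2\le\frac{\delta^2}{2\pi}\int_{\Omega_1<|\omega|\le\pi}|\hat d|^2\le\frac{\pi\delta^2}{\Omega_1}\le\frac{Cc_1^2}N.\tag{5}$$

To bound $u$, write $z=e^{a+\mathrm i\phi}$. From $|z|^2=1+2\theta(1-\cos\omega)/q^2$ we get $0\le a\le4\kappa\omega^2$. The map $\phi$ sends $[-\pi,\pi]$ onto itself, with $\phi'=\operatorname{Re}\{1/(1-\theta e^{-\mathrm i\omega})\}\ge1/2$. Changing variables to $\phi$ and applying Bessel's inequality shows that, for any square-integrable $\psi$,
$$\sum_j\Big|\frac1{2\pi}\int\psi\,e^{\mathrm ij\phi}d\omega\Big|^2\le\frac1{\pi}\int|\psi|^2d\omega.$$
Expand $e^{ja}=\sum_lj^la^l/l!$, use $j\le T$, and apply this bound to each $\psi=\hat d\,a^l\,\mathbf 1\{|\omega|\le\Omega_1\}$. The result is
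$$\|u\|_2^2\le2e^{8L\Omega_1^2}\|d\|_2^2\le8\sqrt L\,N^{1/4}.\tag{6}$$
Since $\delta^2\sqrt L\le c_1^2\sqrt{\log N}/N$, we have $|F|\le1$ for small $c_1$. So $F$ is a valid reward mean.

**Step 3: the rewards are indistinguishable.** Pathwise,
$$\|y\|_2^2\le2\delta^2|\zeta-\tau|+2\delta^2\sum_ju(j)^2H_j.$$
By (4) and (6), the $\psi_1$ norm of the left side is at most $B=Cc_1^2N^{-3/4}\sqrt{\log N}$. Note that $B^2\le Cc_1^4/N$.

Let $P_0$ be the law of one subject's rewards with means $F(X_t)$, averaged over the counter. Let $P_1$ be the law with means $g_t$. For an independent copy $y'$ of $y$,
$$1+\chi^2(P_0\|P_1)=\mathbb E\prod_t\Big(1+\frac{y_ty_t'}{1-\delta^2/4}\Big)\le\mathbb Ee^W,\qquad W=\frac{\langle y,y'\rangle}{1-\delta^2/4}.$$
Each factor is an expectation of a product of likelihood ratios and so is nonnegative, which justifies the inequality.

Now $\mathbb EW\le\frac43\|\mathbb Ey\|_2^2$ and $\|W\|_{\psi_1}\le2B$. For small $c_1$, the bound $e^W\le1+W+W^2e^{|W|}$ and (5) give
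$$\chi^2(P_0\|P_1)\le Cc_1^2/N+CB^2\le Cc_1^2/N.$$
Hence $\chi^2(P_0^{\otimes N}\|P_1^{\otimes N})\le e^{Cc_1^2}-1$. For small $c_1$, the total variation distance is less than $1-\alpha-\beta$.

**Step 4: hiding the counter.** Make the counter absorbing at $T$, which does not affect times up to $T$. Divide $[0,1]$ into $(T+1)J$ equal cells, and give each label $0,\dots,T$ to exactly $J$ cells.

From a state labelled $j$, draw a reward with mean $F(j)$, move the label as the counter does, and draw the next state uniformly from the cells with the new label. Start uniformly on label 0. This is a fully observed stationary reward model. Its kernel depends on the state only through the label, so again $Q^2\ge\theta Q$.

Choose the labelling uniformly at random, once for all subjects, and condition on all counters and rewards. The probability that two observed states share a cell is at most $N^2(T+1)^2/J$. Otherwise, by symmetry, the occupied cells form a uniform ordered sample without replacement. The same two statements hold for i.i.d. uniform states.

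As $J\to\infty$, this mixture of null laws therefore converges in total variation to the law with i.i.d. uniform states and independent rewards drawn from $P_0^{\otimes N}$. A level-$\alpha$ test rejects with probability at most $\alpha$ under the limit. Step 3 now proves (i). □

**Remark** (Synchrony is needed). Apply Step 4 with $F=F_0$ and $\delta=1$. In the limit, each subject has a unit jump at its own independent copy of $\zeta$, whose standard deviation is at most $\sqrt{8\kappa T}$. The power against this law is at most $\alpha$, for every $N$. When $N=1$, the law is a mixture of the laws $\mathbb P_{\zeta,1}$, and Chebyshev's inequality gives $\mathbb P(\zeta\notin\mathcal T)=O(1/T)$. The worst-case power with one subject is thus at most $\alpha+O(1/T)$.

## E. Proof for Theorem 3.7

**Step 1.** Suppose there are $T_0$ and $\eta>0$ such that every state $s$ has times $0\le t<t'\le T_0$ with $\operatorname{ov}(Q^t(s,\cdot),Q^{t'}(s,\cdot))\ge\eta$. Applying a kernel cannot decrease overlap. So there is a least $k(s)\in\{1,\dots,T_0\}$ for which $Q^{T_0}(s,\cdot)$ and $Q^{T_0+k(s)}(s,\cdot)$ have overlap at least $\eta$.

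When $k(s)=k$, let $R_k(s,\cdot)$ be their common part rescaled to mass $\eta$. Otherwise let it be zero. Then $R_k\le Q^{T_0}$, $R_k\le Q^{T_0+k}$, and $\sum_kR_k$ has constant mass $\eta$.

Put $p=T_0!$ and $l=T_0p$, and fix $s$. Expanding $(\sum_kR_k)^l$ shows that some product $W=R_{k_1}\cdots R_{k_l}$ has mass at least $(\eta/T_0)^l$ at $s$. Bounding every factor by $Q^{T_0}$ gives $W\le Q^{T_0^2p}$.

Some index $k$ occurs at least $p$ times in $W$. Bound exactly $p/k$ of those factors by $Q^{T_0+k}$ instead. This gives $W\le Q^{T_0^2p+p}$. Thus $Q^p$ satisfies Condition 3.2 with $m=T_0^2$ and some $\kappa>0$.

Whenever $Q^p$ is $\kappa$-aperiodic, keep every $p$th observation and replace $\epsilon$ by $\epsilon/2$. Theorems 3.4 and 3.5 then give the test in (a).

**Step 2.** Suppose the hypothesis of Step 1 fails. Then for every $T$ and $\eta'>0$, some initial state has marginals $\nu_0,\dots,\nu_T$ whose pairwise overlaps are all below $\eta'$.

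Let $\chi(s)$ be the first index that maximizes the density of $\nu_t$ at $s$, with respect to $\sum_t\nu_t$. Then $\nu_t(\chi=t')\le\operatorname{ov}(\nu_t,\nu_{t'})<\eta'$ for $t'\ne t$.

Given any sequence $(r_t)$, put $r(s)=r_{\chi(s)}(s)$, with $r_T=0$. Outside an event of probability at most $NT^2\eta'$, we have $r(S_{i,t})=r_t(S_{i,t})$ for all $i$ and all $t<T$. Taking $\eta'=\eta/(NT^2)$ proves (b).

Finally, (a) provides a test with level $1/4$ and power $3/4$ against a unit jump, from every initial state, when $N=2$ and $T$ is large. This contradicts (b), so the two cases are exclusive. □
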